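\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Price of Permutation-Equivariance in Auction Mechanisms,\\ and the Value of One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation-equivariant auctions lose no revenue when the prior is symmetric. We determine what they can lose when it is not. There are $n$ additive bidders and $m$ items, and the values are independent, lie in $[0,1]$, and are otherwise arbitrary. For $n$ and $m$ above an absolute constant, the worst-case revenue gap between the optimal truthful auction and the optimal equivariant one is
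\[
\Theta\Big(\min\Big\{m,\ n\sqrt{m\log(e+m/n^2)}\Big\}\Big).
\]
As $n,m\to\infty$, the gap is therefore $o(m)$ exactly when $m\gg n^2$. One public bit per bidder, chosen from the prior, reduces the gap to $O(\sqrt{nm\log(nm)})$; the auction achieving this may use the identities of the items. For every fixed number $K\ge2$ of public labels, the threshold is $m\gg n\log n$. We also determine, within a factor $O(\sqrt{\log m})$, the gap for the best subgroup of bidder permutations of index at most $\binom nr$, when $n\ge C$, $m\ge Cn$ and $r\le n/C$ for an absolute constant $C$. The lower bounds extend to Bayesian incentive compatible auctions that are individually rational at every profile, and weaken by at most the expected regret for non-truthful ones.
\end{abstract}

\section{Introduction}

An auction is permutation-equivariant if relabeling the bidders or the items relabels the outcome in the same way. Equivariance is built into several neural architectures for auction design \cite{rahme,ivanov}. Over bidders it is also known as anonymity, and it may be required by fairness or by the lack of stable identities.

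The justification for equivariance assumes a symmetric prior. In that case, averaging a truthful mechanism over all relabelings preserves its revenue and its truthfulness \cite{dw}. Qin, He, Shi, Huang and Tao \cite{qin} show that this averaging increases neither the expected ex-post regret nor the covering number of the model class. They also propose averaging over subgroups as an intermediate option.

Bidders, however, usually differ. One response is to give the network a public context for each bidder \cite{duan}. Two questions remain. How much revenue does equivariance cost without contexts? How much of the symmetry must be broken to recover it?

We answer both questions in the worst case over independent values in $[0,1]$, for $n$ additive bidders and $m$ items. Write $m\gg z$ for $m/z\to\infty$. When $m\gg n$, personalized entry fees collect all but $o(m)$ of the welfare. An equivariant mechanism cannot read a bidder's fee from her name, and a truthful one cannot read it from her bid. It has to look at the other bids and infer who is missing. The difficulty of this inference determines the answers. In the following summary, $n$ and $m$ exceed an absolute constant.

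\textbf{(1)} The worst-case price of full equivariance is $\Theta(\min\{m,n\sqrt{m\log(e+m/n^2)}\})$ (Theorem \ref{thm:full}). For $n\ll m\ll n^2$, personalized fees extract almost all the welfare, but every anonymous mechanism can lose a constant fraction of it. A reserve on the total welfare, which has a single parameter, attains the best worst-case order.

\textbf{(2)} One bit per bidder almost removes this price. For every prior there is a two-coloring of the bidders and a truthful auction, anonymous within each color, that comes within $O(\sqrt{nm\log(nm)})$ of the full welfare (Theorem \ref{thm:mark}). This auction uses item identities. No fixed number of colors improves the resulting threshold $m\gg n\log n$ (Corollary \ref{cor:labels}).

\textbf{(3)} Suppose the designer may choose any group of bidder permutations of index at most $\binom nr$, where $m\ge Cn$ and $r\le n/C$. Within a factor $O(\sqrt{\log m})$, the price is $\min\{m,\ \sqrt{nm}\cdot\min\{\sqrt n,n/r\}\}$ (Theorem \ref{thm:sub}). Thus publishing the full identities of $\sqrt n$ bidders does not improve the worst-case order. Beyond that point, marking $r$ bidders with one common mark is nearly the best use of the budget.

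The lower bounds cover every individually rational mechanism with an equivariant allocation rule, whatever its architecture, and they account for its regret. The main ingredient of the one-bit result is an inequality valid for all independent priors. It says that two bidders whose expected contributions to welfare differ sufficiently can be told apart from a single bid vector (Lemma \ref{lem:test}).

\textbf{Related works.}
The closest work is by Tzamos and Wilkens \cite{tw}, on anonymous auctions for single-parameter bidders. They show that the optimal anonymous digital-goods auction prices against the posterior inferred from the other bids. They prove worst-case ratios of $\Theta(n)$ in general and $\Theta(\log n)$ for regular priors, and give better ratios when the supports overlap only a little. The view of anonymity as inference is theirs. Our results concern multi-parameter bidders, and our upper bounds assume no separation between the distributions. Anonymous prices and reserves for identical units are studied in \cite{hr,jjlz,jl}. Deb and Pai \cite{dp} show that symmetric single-item auctions can discriminate in Bayes--Nash equilibrium under interim participation constraints. We require participation at every profile, as is standard for learned auctions \cite{dutting,qin}.

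Extracting surplus by concentration goes back to \cite{arm,bb}. Second-price auctions with entry fees appear in \cite{yao,cdw}, and Cai and Huang \cite{ch} use a reserve on total welfare for a small number of bidders. Proposition \ref{prop:fees} is a quantitative form of these known ideas. What is new is the matching lower bound over all equivariant mechanisms, and the results on labels and subgroups.

Some tools are borrowed from other fields. Detecting a deleted point of a perturbed lattice is studied by Holroyd and Soo \cite{hs} and by Peres and Sly \cite{ps}. Our lower bounds adapt the devices in \cite{ps} of shifting points along a path and averaging over paths. Sending a residue and decoding it from a noisy observation is the idea of coding with side information \cite{sw}. Our decoder is a tournament of pairwise tests, as in \cite{dl}.

\section{Notations and Preliminaries}

\textbf{Auction.}
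There are $n\ge2$ bidders and $m$ items. A \emph{prior} $D$ makes the values $v_{ij}\in[0,1]$ mutually independent, with arbitrary marginals. It is \emph{item-symmetric} if the law of $v_{ij}$ does not depend on $j$. A mechanism $(g,p)$ maps bids $b\in[0,1]^{n\times m}$ to allocation probabilities $g_{ij}(b)\ge0$, with $\sum_i g_{ij}(b)\le1$, and to payments $p_i(b)$. Bidder $i$ has utility
\[
u_i(v_i,b)=\langle g_i(b),v_i\rangle-p_i(b).
\]
The mechanism is \emph{individually rational} (IR) if $u_i(b_i,b)\ge0$ for all $i$ and $b$. It is \emph{dominant strategy incentive compatible} (DSIC) if $b_i=v_i$ maximizes $u_i(v_i,(b_i,b_{-i}))$ for all $i$, $v_i$ and $b_{-i}$.

\textbf{Revenue and regret.}
Let $\rev=\E\sum_ip_i(v)$ and $\reg=\sum_i\reg_i$, where
\[
\reg_i=\E_{v_i}\ \sup_{b_i}\ \E_{v_{-i}}\big[u_i(v_i,(b_i,v_{-i}))-u_i(v_i,v)\big].
\]
This interim regret vanishes for Bayesian incentive compatible mechanisms. It is at most the expected ex-post regret used in \cite{dutting,qin}, so our lower bounds hold for that notion too.

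\textbf{Welfare.}
Put $W(b)=\sum_j\max_ib_{ij}$ and $w=\E W(v)\le m$. Every IR mechanism has $\rev\le w$. With $\beta_{ij}=\max_{l\ne i}b_{lj}$, the \emph{contribution} of bidder $i$ and its mean are
\[
s_i(b)=W(b)-W(b_{-i})=\sum_j(b_{ij}-\beta_{ij})^+,\qquad \mu_i=\E s_i(v).
\]
Note that $\sum_i\mu_i\le w$. Logarithms are natural, and throughout
\[
k=\frac mn,\qquad \Psi(x)=\min\Big\{m,\ \sqrt{xm\log(e+m/x)}\Big\}.
\]

\textbf{Equivariance.}
For $\pi\in S_n$, define $\pi b$ by $(\pi b)_{\pi(i)}=b_i$. For a subgroup $G\le S_n$, a rule $f$ is \emph{$G$-equivariant} if $f(\pi b)=\pi f(b)$ for all $\pi\in G$ and all $b$. A mechanism is $G$-equivariant if both $g$ and $p$ are. It is \emph{item-equivariant} if permuting the columns of $b$ permutes those of $g$ and leaves $p$ unchanged. Let $\OPT(D)$ be the supremum of $\rev$ over DSIC and IR mechanisms. Let $\OPT_G(D)$ be the supremum over those that are also $G$-equivariant.

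\begin{definition}[Price of equivariance]
For a family $\mathcal G$ of subgroups of $S_n$,
\[
\Price(\mathcal G)=\sup_D\ \min_{G\in\mathcal G}\big(\OPT(D)-\OPT_G(D)\big).
\]
The family $\mathcal L_K$ consists of the stabilizers of labelings $[n]\to[K]$. The family $\mathcal I_r$ consists of all subgroups of index at most $\binom nr$. In particular $\mathcal L_1=\mathcal I_0=\{S_n\}$.
\end{definition}

The designer knows the prior and chooses the group after seeing it.

\textbf{Fee mechanisms.}
Let $a_{ij}(b)$ split item $j$ equally among its highest bidders. Fix fee functions $f_i(b_{-i})\ge0$. If $s_i(b)\ge f_i$, bidder $i$ receives $a_i(b)$ and pays $f_i+\sum_ja_{ij}\beta_{ij}$. Otherwise she receives and pays nothing.

Truthful bidding gives her $(s_i(v_i,b_{-i})-f_i)^+$. Any other bid gives either $0$ or at most $s_i(v_i,b_{-i})-f_i$. Hence every fee mechanism is DSIC and IR. With $W_i=\sum_ja_{ij}b_{ij}$ we have $\sum_iW_i=W$, and
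\begin{equation}\label{eq:fee}
W-\sum_ip_i=\sum_i\Big[W_i\one\{s_i<f_i\}+(s_i-f_i)^+\Big].
\end{equation}

\textbf{Concentration.}
Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. We use $\Var X\le\mu$ and the standard bounds, for $t>0$,
\begin{equation}\label{eq:tail}
\Pb(X\le\mu-t)\le e^{-t^2/(2\mu)},\qquad
\Pb\big(\pm(X-\mu)\ge t\big)\le \exp\Big(-\frac{t^2}{2\Var X+2t/3}\Big).
\end{equation}
Both $W(v)$ and $s_i(v)$ are such sums. We also use Harris's inequality: for independent real variables, a bounded increasing function and a bounded decreasing function are nonpositively correlated.

\section{Theoretical Results}

Section \ref{sec:full} treats full equivariance, Section \ref{sec:labels} a bounded number of labels, and Section \ref{sec:sub} arbitrary subgroups. All proofs not given here are in Appendix \ref{app}.

\subsection{Price of Full Equivariance}\label{sec:full}

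We first record what two simple fee mechanisms achieve.

\begin{proposition}[Anonymous and personalized fees]\label{prop:fees}
For every prior there are DSIC, IR and item-equivariant mechanisms as follows.
\begin{enumerate}
\item[(a)] One is also $S_n$-equivariant and has $w-\rev\le4n\sqrt{w\log(e+w/n^2)}$.
\item[(b)] One uses bidder identities and has $w-\rev\le4\sqrt{nw\log(e+w/n)}$.
\end{enumerate}
\end{proposition}

In (b), each bidder keeps a rent comparable to the fluctuation of her own contribution. In (a), she keeps a rent comparable to the fluctuation of the whole market. The next theorem shows that this is unavoidable in the worst case. It allows $r$ bidders to be exempt from the symmetry. Write
\[
x_r=\frac{n^3}{\max\{n,r^2\}},\qquad\text{so that } x_0=n^2 .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge8$, $m\ge1$ and $0\le r\le n/4$. There is an item-symmetric prior on $\{0,\frac12,1\}^{n\times m}$ with the following property. If an IR mechanism has an allocation rule that is equivariant under all even permutations of some set of $n-r$ bidders, then
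\[
\rev-\reg\le w-\Psi(x_r)/7000 .
\]
\end{theorem}

In the hard prior, the bidders' strengths are equally spaced along a line. Removing a strong bidder has the same effect as removing a weak one and moving every bidder between them down by one step. There are many such steps, but each is small, and their statistical costs add in squares. The other bids therefore reveal little about which of the two is missing.

\begin{theorem}[Price of full equivariance]\label{thm:full}
There are absolute constants $c,C>0$ such that, for all $n,m\ge C$,
\[
c\,\Psi(n^2)\ \le\ \Price(\{S_n\})\ \le\ 4\,\Psi(n^2).
\]
The same bounds hold if item-equivariance is required as well. As $n,m\to\infty$, the price is $o(m)$ if and only if $m/n^2\to\infty$.
\end{theorem}

By Proposition \ref{prop:fees}(b), item-equivariance alone costs $o(m)$ as soon as $m\gg n$. Bidder averaging and item averaging play parallel roles for symmetric priors \cite{qin}, but their costs for asymmetric priors are quite different.

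\begin{remark}[One anonymous sample]
Mechanism (a) has a single parameter, a reserve $T$ on total welfare. Let $W'$ be the welfare of one independent sample from the prior, and take $T=W'-t$ with $t=\sqrt{m\log(e+m/n^2)}$. Hoeffding's inequality gives $\Pb(W<T)\le e^{-t^2/m}$. By \eqref{eq:reserve} below, the expected loss is at most $n(t+\sqrt m)+me^{-t^2/m}\le3nt$. So the optimal worst-case order is attained from one sample, without identities.
\end{remark}

\subsection{Benefits of One Bit}\label{sec:labels}

The lower bound uses an unbroken chain of similar bidders. A mark can cut that chain. For this to work for every prior, bidders who should pay different fees must be distinguishable. This is not obvious, since $\mu_i$ depends on all of $i$'s competitors and not only on her own distribution.

\begin{lemma}[Contributions can be tested]\label{lem:test}
For every prior and all bidders $i,l$ with $|\sqrt{\mu_i}-\sqrt{\mu_l}|\ge h>0$, there is a partition $[0,1]^m=A_{il}\sqcup A_{li}$ such that
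\[
\Pb(v_i\notin A_{il})\le e^{-h^2/10}\quad\text{and}\quad\Pb(v_l\notin A_{li})\le e^{-h^2/10}.
\]
\end{lemma}

The test reads a single bid vector, so its outcome does not depend on which other bidder has been left out. We cut the axis of $\sqrt{\mu_i}$ into cells of width $h$ and mark the bidders in every $q$th cell. Each bidder can then be placed in a short interval from her mark and her bid. Counting the others' intervals reveals the interval of the one left out.

\begin{theorem}[Marked auction]\label{thm:mark}
For every prior and every integer $q\ge2$, one can mark at most $n/q$ bidders so that some DSIC and IR mechanism, equivariant under all bidder permutations that preserve the marks, has
\[
w-\rev\le 9q\sqrt{nw\log(nm)}+2 .
\]
\end{theorem}

The mechanism uses item identities. If the prior is item-symmetric, averaging over item permutations makes it item-equivariant as well, with the same revenue and the same incentive properties \cite{dw,qin}.

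The case $q=2$ uses one bit per bidder. It is within a factor $O(\sqrt{\log(nm)})$ of the guarantee in Proposition \ref{prop:fees}(b), up to the additive constant. The logarithm cannot be removed by any fixed number of labels.

\begin{theorem}[Lower bound for $K$ labels]\label{thm:K}
Let $K\ge1$ be an integer and let $A\ge1$. If $n$ is large enough in terms of $K$, and $6n\le m\le An\log n$, there is an item-symmetric prior with the following property. Every IR mechanism whose allocation rule is $G$-equivariant for some $G\in\mathcal L_K$ has
\[
\rev-\reg\le w-\frac{m}{256K^3\sqrt A}.
\]
\end{theorem}

\begin{corollary}[Threshold for a fixed number of labels]\label{cor:labels}
Fix $K\ge2$ and let $n,m\to\infty$. Then $\Price(\mathcal L_K)=o(m)$ if and only if $m/(n\log n)\to\infty$.
\end{corollary}

\subsection{Trade-off over Subgroups}\label{sec:sub}

The index of $G$ measures how much symmetry the designer gives up. Marking $r$ bidders corresponds to index $\binom nr$. The last theorem shows that no other subgroup within this budget does much better.

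\begin{theorem}[Price for a given index]\label{thm:sub}
There are absolute constants $c,C>0$ such that, for $n\ge C$, $m\ge Cn$ and $0\le r\le n/C$,
\[
c\,\Psi(x_r)\ \le\ \Price(\mathcal I_r)\ \le\ C\min\Big\{m,\ \sqrt{x_r\,m\log m}\Big\}\ \le\ C\sqrt{\log m}\ \Psi(x_r).
\]
The upper bound is attained by the stabilizer of a set of at most $r$ bidders.
\end{theorem}

For example, let $m=n^{1+\alpha}$ with fixed $0<\alpha<1$. To make the price $o(m)$, it is necessary that $r\gg n^{1-\alpha/2}$. It is sufficient that $r\gg n^{1-\alpha/2}\sqrt{\log n}$. A vanishing fraction of marked bidders is enough, although full anonymity loses $\Omega(m)$.

\section{Conclusion and future works}

For additive bidders with independent values in $[0,1]$, we found the worst-case price of permutation-equivariance without any symmetry assumption on the prior. Anonymous auctions need $m\gg n^2$ items to be nearly optimal for all such priors. With one public bit per bidder, the requirement drops to $m\gg n\log n$. For learned auctions, the lower bounds give a limit that no context-free equivariant architecture can pass without incurring regret. The upper bounds show that a very short context is enough in principle.

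Three questions remain open. The bounds in Theorem \ref{thm:sub} differ by up to $O(\sqrt{\log m})$. We do not know whether one bit suffices when the mechanism must also be item-equivariant and the prior is not item-symmetric. Finally, Lemma \ref{lem:test} uses additivity, and an analogue for combinatorial valuations would extend the one-bit theorem to them.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:fees}}

Assume $w>0$, since otherwise there is nothing to prove.

\paragraph{Part (a).}
Use the fees $f_i=(T-W(b_{-i}))^+$. This mechanism is equivariant in both bidders and items. If $W\ge T$, then $0\le s_i-f_i\le W-T$ for every $i$. If $W<T$, then $s_i<f_i$ for every $i$. So \eqref{eq:fee} gives
\begin{equation}\label{eq:reserve}
w-\rev\le n\,\E(W-T)^++\E\big[W\one\{W<T\}\big].
\end{equation}
Let $L=\log(e+w/n^2)\ge1$ and $T=w-\sqrt{2wL}$. Since $\Var W\le w$, the first term is at most $n(\sqrt{2wL}+\sqrt w)$. By \eqref{eq:tail}, the second is at most $we^{-L}\le\min\{w,n^2\}\le n\sqrt w$. The sum is at most $4n\sqrt{wL}$.

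\paragraph{Part (b).}
Let $L=\log(e+w/n)$ and use the constant fees $f_i=(\mu_i-\sqrt{2\mu_iL})^+$. This mechanism is item-equivariant. We have $\Pb(s_i<f_i)\le e^{-L}$ and $\E(s_i-f_i)^+\le(\sqrt{2L}+1)\sqrt{\mu_i}$.

Both $W_i$ and $s_i$ are nondecreasing in $v_i$ and nonincreasing in $v_{-i}$. Harris's inequality, applied after changing the sign of $v_{-i}$, gives $\E[W_i\one\{s_i<f_i\}]\le e^{-L}\E W_i$. Also $\sum_i\sqrt{\mu_i}\le\sqrt{nw}$ and $we^{-L}\le\min\{w,n\}\le\sqrt{nw}$. So \eqref{eq:fee} gives $w-\rev\le(\sqrt{2L}+2)\sqrt{nw}\le4\sqrt{nwL}$. \qed

\subsection{The Hard Priors}

For $\theta\in[\frac14,\frac12]$, let $P_\theta$ be the law of a row with $m$ independent entries, each equal to
\[
1\ \text{ with probability }\frac\theta n,\qquad \frac12\ \text{ with probability }\frac{1-\theta}n,\qquad 0\ \text{ otherwise}.
\]
For a single entry, the $\chi^2$-divergence of parameter $\theta$ from parameter $\theta'$ is $(\theta-\theta')^2/(n\theta'(1-\theta'))$, which is at most $6(\theta-\theta')^2/n$. Hence
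\begin{equation}\label{eq:chi}
\E_{P_{\theta'}}\big[(dP_\theta/dP_{\theta'})^2\big]\le\exp\big(6k(\theta-\theta')^2\big).
\end{equation}

Both lower bounds use a prior $D=\prod_iP_{\theta_i}$. Fix an IR mechanism. Call item $j$ \emph{solo for $i$} at $b$ if $b_{ij}=\frac12$ and $b_{lj}=0$ for all $l\ne i$. Let $Z_i(b)$ be the number of such items, and put
\[
Y_i(b)=\sum_{j\text{ solo for }i}\big(1-g_{ij}(b)\big)\in[0,Z_i(b)],\qquad y_i=\E_DY_i,\qquad U_i=\E_D\,u_i(v_i,v)+\reg_i\ge0 .
\]
If $g$ is equivariant under $\pi$, then
\begin{equation}\label{eq:Y}
Y_{\pi(i)}(\pi b)=Y_i(b).
\end{equation}

Revenue equals realized welfare minus utilities. On a solo item for $i$, the realized welfare falls short of the maximum by $(1-g_{ij})/2$. On any other item it is at most the maximum. Therefore
\begin{equation}\label{eq:account}
w-\rev+\reg\ \ge\ \sum_i\big(U_i+\tfrac12y_i\big).
\end{equation}

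The next lemma bounds $U_i$ from below by letting bidder $i$ imitate a weaker bidder.

\begin{lemma}\label{lem:mimic}
Let $\frac14\le\theta<\theta_i$, and let $H$ be obtained from $D$ by replacing the law of row $i$ with $P_\theta$. Then $Z_i$ is binomial under $H$, with mean $\nu\ge k/6$, and
\[
U_i\ge\frac{\theta_i-\theta}{2}\,\big(\nu-\E_HY_i\big).
\]
\end{lemma}

\begin{proof}
The columns are independent and identically distributed, so $Z_i$ is binomial. Its mean is $\nu=k(1-\theta)(1-1/n)^{n-1}\ge k/(2e)\ge k/6$.

Draw $b_i\sim P_\theta$ independently of $v_{-i}$. Obtain $v_i$ by raising each entry $\frac12$ of $b_i$ to $1$, independently with probability $\rho=(\theta_i-\theta)/(1-\theta)\ge\theta_i-\theta$. Then $v_i\sim P_{\theta_i}$, and $b=(b_i,v_{-i})$ has law $H$. Reporting $b_i$ is a randomized deviation that does not depend on $v_{-i}$. By the definition of $\reg_i$ and by IR,
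\[
U_i\ \ge\ \E\,u_i(v_i,b)\ =\ \E\,u_i(b_i,b)+\E\langle g_i(b),v_i-b_i\rangle\ \ge\ \frac\rho2\,\E\sum_{j:\,b_{ij}=1/2}g_{ij}(b).
\]
The last sum is at least $Z_i(b)-Y_i(b)$, which is nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put
\[
z=\frac m{x_r},\qquad \eta=\frac{\Psi(x_r)}{9m}=\frac19\min\Big\{1,\sqrt{\frac{\log(e+z)}z}\Big\},\qquad \theta_i=\frac14+\frac{i\eta}n .
\]
Let $i_1<\dots<i_{n-r}$ be the bidders whose even permutations the allocation rule respects. Let $t=2\lfloor n/8\rfloor$, an even number in $[n/8,n/4]$. Fix $s$ with $1\le s\le n-r-t$, and write $l=i_s$ and $i=i_{s+t}$. Then $\theta_i-\theta_l\ge t\eta/n\ge\eta/8$.

\paragraph{Step 1: shifting the bidders.}
Let $\pi$ send $l$ to $i$, send $i_{s+d}$ to $i_{s+d-1}$ for $1\le d\le t$, and fix everyone else. This cycle has odd length $t+1$, so it is an even permutation. Let $Q$ be the law of $\pi v$ for $v\sim D$. By \eqref{eq:Y}, $\E_QY_i=y_l$.

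Let $H$ be as in Lemma \ref{lem:mimic}, with $\theta=\theta_l$. Row $i$ has law $P_{\theta_l}$ under both $Q$ and $H$. The two product measures differ only in the rows $i_{s+d-1}$, $1\le d\le t$. There $H$ has parameter $\theta_{i_{s+d-1}}$ and $Q$ has parameter $\theta_{i_{s+d}}$.

Write $i_{s+d}-i_{s+d-1}=1+r_d$. The $r_d$ count exempt bidders, so $\sum_dr_d\le r$. Hence
\[
\sum_{d=1}^t(1+r_d)^2\le2t+2r^2\le3\max\{n,r^2\}.
\]
Let $\Lambda=dH/dQ$ and $R=\E_Q\Lambda^2$. By \eqref{eq:chi},
\[
\log R\le 6k\,\frac{\eta^2}{n^2}\cdot3\max\{n,r^2\}=18\eta^2z\le\tfrac14\log(e+z).
\]
We claim that $1/R\ge\eta/8$. For $z\le1$ this is immediate. For $z\ge1$, use $\log(e+z)\le\sqrt{e+z}$ and $z\ge(e+z)/4$. These give $9\eta\le2(e+z)^{-1/4}\le2/R$, which proves the claim.

\paragraph{Step 2: changing the measure.}
Factor $\Lambda=\prod_j\Lambda_j$ over the columns. The factors are independent under $Q$, and $\E_Q\Lambda_j^2\ge1$.

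If item $j$ is solo for $i$, then all other entries of column $j$ are zero. A zero has the same probability for every $\theta$, so $\Lambda_j=1$. It follows that
\[
\E_Q\big[\Lambda^2\one\{j\text{ is solo for }i\}\big]\le R\cdot Q(j\text{ is solo for }i).
\]
Summing over $j$ gives $\E_Q[\Lambda^2Z_i]\le R\nu$, since $\E_QZ_i=\E_HZ_i=\nu$. By the Cauchy--Schwarz inequality and $Y_i\le Z_i$,
\[
\E_HY_i=\E_Q[\Lambda Y_i]\le\sqrt{\E_Q[\Lambda^2Y_i]\ \E_QY_i}\le\sqrt{R\,\nu\,y_l}.
\]

\paragraph{Step 3: summing the losses.}
If $y_l\ge\nu/(4R)$, then $\frac12y_l\ge k/(48R)\ge k\eta/384$. Otherwise $\E_HY_i\le\nu/2$, and Lemma \ref{lem:mimic} gives $U_i\ge(\eta/16)(\nu/2)\ge k\eta/192$. In both cases
\[
U_{i_{s+t}}+\tfrac12y_{i_s}\ge k\eta/384 .
\]
There are $n-r-t\ge n/2$ choices of $s$, and no term of \eqref{eq:account} is used twice. Hence $w-\rev+\reg\ge m\eta/768=\Psi(x_r)/6912$. \qed

\subsection{Proof of Theorem \ref{thm:full}}

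The upper bound follows from Proposition \ref{prop:fees}(a) and $\OPT\le w\le m$. That mechanism is item-equivariant. Requiring item-equivariance can only increase the price, so it remains to prove the lower bound for $S_n$.

\paragraph{Step 1: from welfare to optimal revenue.}
By Proposition \ref{prop:fees}(b), every prior satisfies
\begin{equation}\label{eq:opt}
\OPT\ge w-4\sqrt{nm\log(e+k)} .
\end{equation}
Write $x_r=na^2$, so that $a=\min\{\sqrt n,n/r\}$. For $a\ge1$ we have $e+k\le a^2(e+k/a^2)$, and hence $\log(e+k)\le(1+2\log a)\log(e+k/a^2)$. Therefore
\[
\frac{\Psi(x_r)^2}{nm\log(e+k)}\ge\min\Big\{\frac{k}{\log(e+k)},\ \frac{a^2}{1+2\log a}\Big\}.
\]
Choose an absolute constant $C_0\ge8$ such that the right side is at least $56000^2$ whenever $a,k\ge C_0$. For such $a$ and $k$, the prior of Theorem \ref{thm:lower} satisfies
\begin{equation}\label{eq:gap}
\rev-\reg\le\OPT-\Psi(x_r)/14000
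\end{equation}
for every mechanism covered by that theorem. Taking $r=0$ proves the lower bound when $n\ge C_0^2$ and $m\ge C_0n$.

\paragraph{Step 2: padding.}
Suppose we add bidders whose values are identically zero. This does not decrease $\OPT$, since they can be ignored. Conversely, take a DSIC and IR mechanism for the larger market and fix the added bids at zero. By IR, the added bidders pay at most zero. We obtain a mechanism for the original market with at least the same revenue, and it inherits equivariance for the restricted labeling. Thus $\Price(\mathcal L_K)$ is nondecreasing in $n$, for every $K$ and $m$.

If $m<C_0n$, apply Step 1 with $n'=\lfloor m/C_0\rfloor<n$ bidders. When $m$ exceeds an absolute constant, $n'\ge\max\{C_0^2,\sqrt m\}$, so $\Psi(n'^2)=m\ge\Psi(n^2)$. This completes the lower bound.

Finally, $\Psi(n^2)/m\to0$ if and only if $m/n^2\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:test}}

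Assume $\mu_i>\mu_l$. Let $\gamma_j$ be the largest value for item $j$ among the bidders other than $i$ and $l$, or $0$ if there are none. Define
\[
\varphi_j(t)=\E(t-\gamma_j)^+,\qquad \Phi(b)=\sum_j\varphi_j(b_j)\quad\text{for }b\in[0,1]^m .
\]
Each $\varphi_j$ is nondecreasing, with values in $[0,1]$. For $t\ge t'$,
\[
(t-\max\{t',\gamma_j\})^+=(t-\gamma_j)^+-(t'-\gamma_j)^+ .
\]
For $t<t'$ the left side is zero. So in all cases $\E(t-\max\{t',\gamma_j\})^+=(\varphi_j(t)-\varphi_j(t'))^+$.

Put $\xi_j=\varphi_j(v_{ij})-\varphi_j(v_{lj})\in[-1,1]$. Since $v_{ij}$, $v_{lj}$ and $\gamma_j$ are independent,
\[
\mu_i=\sum_j\E\,\xi_j^+,\qquad \mu_l=\sum_j\E\,(-\xi_j)^+ .
\]
These identities control both the means and the variances of $\Phi$:
\begin{gather*}
d:=\E\Phi(v_i)-\E\Phi(v_l)=\mu_i-\mu_l,\\
\Var\Phi(v_i)+\Var\Phi(v_l)=\sum_j\Var\xi_j\le\sum_j\E|\xi_j|=\mu_i+\mu_l=:V .
\end{gather*}

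Let $A_{il}$ be the set where $\Phi$ is at least the midpoint of the two means, and let $A_{li}$ be its complement. By the second bound in \eqref{eq:tail} and $d\le V$, each error probability is at most
\[
\exp\Big(-\frac{d^2}{8V+4d/3}\Big)\le\exp\Big(-\frac{d^2}{10V}\Big).
\]
Finally, $d^2=(\sqrt{\mu_i}-\sqrt{\mu_l})^2(\sqrt{\mu_i}+\sqrt{\mu_l})^2\ge h^2V$. \qed

\subsection{Proof of Theorem \ref{thm:mark}}

Let $h=\sqrt{20\log(nm)}$.

\paragraph{Step 1: the marks.}
Divide $[0,\infty)$ into cells $[th,(t+1)h)$, for $t=0,1,2,\dots$. Place bidder $i$ at the point $\sqrt{\mu_i}$. For some residue modulo $q$, the cells whose index has that residue contain at most $n/q$ bidders in total. Mark these cells and their bidders.

A \emph{block} is a marked cell or a maximal run of unmarked cells. Every block has length at most $(q-1)h$. Two distinct blocks of the same kind are separated by at least one whole cell. Let $B_i$ be the block of bidder $i$.

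Call $i$ and $l$ \emph{rivals} if they are both marked or both unmarked, and $B_i\ne B_l$. Rivals satisfy $|\sqrt{\mu_i}-\sqrt{\mu_l}|\ge h$. Fix a partition $A_{il}\sqcup A_{li}$ from Lemma \ref{lem:test} for each pair of rivals.

\paragraph{Step 2: the mechanism.}
A vector $b\in[0,1]^m$ \emph{passes as} $i$ if $b\in A_{il}$ for every rival $l$ of $i$. No vector passes as both members of a pair of rivals.

We decode a bid vector together with its status, marked or unmarked. If it passes as some bidder $i$ of that status, the output is $B_i$. This does not depend on the choice of $i$, by the previous paragraph. If there is no such bidder, the output is a failure symbol.

For a block $B$, let $F(B)=((\min B-h)^+)^2$. To compute the fee of bidder $i$, decode the other $n-1$ bids. If the outputs form the multiset $\{B_1,\dots,B_n\}$ with one element $B$ removed, set $f_i=F(B)$. Otherwise set $f_i=0$.

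The fee depends only on the multiset of the other bidders' (status, bid) pairs, through the same function for every $i$. The fee mechanism is therefore DSIC, IR and equivariant under all permutations that preserve the marks.

\paragraph{Step 3: the revenue.}
Write $F_i=F(B_i)$. By the bound on block lengths,
\[
\sqrt{\mu_i}-qh\ \le\ \sqrt{F_i}\ \le\ (\sqrt{\mu_i}-h)^+ .
\]
Thus $0\le\mu_i-F_i\le2qh\sqrt{\mu_i}$. If $F_i>0$, then $\sqrt{\mu_i}>h$ and $\mu_i-F_i\ge h(2\sqrt{\mu_i}-h)\ge h\sqrt{\mu_i}$. By \eqref{eq:tail}, $\Pb(s_i<F_i)\le e^{-h^2/2}$ for every $i$.

Let $\mathcal E$ be the event that, for every $i$, the vector $v_i$ passes as $i$ and $s_i\ge F_i$. A union bound gives
\[
\Pb(\mathcal E^c)\le n(n-1)e^{-h^2/10}+ne^{-h^2/2}\le m^{-2}.
\]
On $\mathcal E$, every bid is decoded to its owner's block. So $f_i=F_i$ for all $i$, and everyone accepts. By \eqref{eq:fee}, the total payment on $\mathcal E$ equals
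\[
X:=W-\sum_is_i+\sum_iF_i .
\]
We have $X\le2m$ everywhere, and payments are always nonnegative. Hence
\[
\rev\ \ge\ \E X-2m\,\Pb(\mathcal E^c)\ \ge\ w-2qh\sum_i\sqrt{\mu_i}-\frac2m\ \ge\ w-2qh\sqrt{nw}-2 .
\]
Since $2\sqrt{20}<9$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:K} and Corollary \ref{cor:labels}}

\begin{proof}[Proof of Theorem \ref{thm:K}]
Let $\delta=1/(4K\sqrt A)$. Split the bidders into $K+1$ classes, each of size at least $\lfloor n/(K+1)\rfloor$. Give class $c\in\{0,\dots,K\}$ the parameter $\frac14+c\delta\le\frac12$.

Fix any labeling with $K$ labels. In each class, some label occurs at least $M=\lceil n/(4K^2)\rceil$ times. Two classes share such a label. So there are two sets $J_-$ and $J_+$ of $M$ bidders each, all with the same label, whose parameters satisfy $\delta\le\theta_+-\theta_-\le K\delta$. Let $\bar y=M^{-1}\sum_{l\in J_-}y_l$.

Fix $i\in J_+$, and let $H$ be as in Lemma \ref{lem:mimic}, with $\theta=\theta_-$. For $l\in J_-$, let $Q_l$ be the law of $v\sim D$ with rows $i$ and $l$ exchanged. This transposition preserves the labels, so $\E_{Q_l}Y_i=y_l$ by \eqref{eq:Y}. The measures $Q_l$ and $H$ differ only in row $l$. Hence
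\[
\bar y=\E_H[\bar\Lambda Y_i],\qquad\text{where }\ \bar\Lambda=\frac1M\sum_{l\in J_-}\frac{dP_{\theta_+}}{dP_{\theta_-}}(b_l).
\]
Under $H$, the summands are independent with mean $1$. By \eqref{eq:chi} and $k\le A\log n$, each has variance at most $\exp(6kK^2\delta^2)\le n^{3/8}$. For $n$ large in terms of $K$, this gives $\Var_H\bar\Lambda\le1/32$.

Since $k\ge6$, we have $\nu\ge1$. As $Z_i$ is binomial, $\E_HY_i^2\le\E_HZ_i^2\le\nu^2+\nu\le2\nu^2$. The Cauchy--Schwarz inequality gives
\[
\E_HY_i-\bar y=\E_H[(1-\bar\Lambda)Y_i]\le\nu/4 .
\]
By Lemma \ref{lem:mimic}, $U_i\ge\frac\delta2(\nu-\E_HY_i)\ge\frac\delta2(\frac34\nu-\bar y)$. This holds for every $i\in J_+$, with the same $\nu$. By \eqref{eq:account},
\[
w-\rev+\reg\ \ge\ M\Big[\frac\delta2\Big(\frac{3\nu}4-\bar y\Big)+\frac{\bar y}2\Big]\ \ge\ \frac{3M\delta\nu}8\ \ge\ \frac{M\delta k}{16}\ \ge\ \frac m{256K^3\sqrt A}. \qedhere
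\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:labels}]
If $k/\log n\to\infty$, then $\log(nm)/k=(2\log n+\log k)/k\to0$. Theorem \ref{thm:mark} with $q=2$ gives $\Price(\mathcal L_K)=o(m)$.

Otherwise $m\le An\log n$ along a subsequence, for some $A\ge1$. Put $\varepsilon=1/(256K^3\sqrt A)$. Choose $\kappa\ge6$ such that $4\sqrt{\log(e+k)/k}\le\varepsilon/2$ for all $k\ge\kappa$.

If $m\ge\kappa n$, then Theorem \ref{thm:K} and \eqref{eq:opt} give $\Price(\mathcal L_K)\ge\varepsilon m/2$ for large $n$. If $m<\kappa n$, use $n'=\lfloor m/\kappa\rfloor$ bidders. For large $m$ we have $\kappa n'\le m\le An'\log n'$, so the same bound holds for $n'$ bidders. It extends to $n$ bidders by the padding step in the proof of Theorem \ref{thm:full}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sub}}

\paragraph{Lower bound.}
We use the following classical fact \cite[Theorem 5.2B]{dm}. Let $n>8$ and $1\le s\le n/4$. If $G\le S_n$ has index less than $\binom ns$, then there is a set $X$ with $|X|<s$ such that $G$ contains every even permutation fixing $X$ pointwise.

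Take $C\ge C_0^2$, where $C_0$ is the constant from the proof of Theorem \ref{thm:full}. Then $r+1\le n/4$, and every $G\in\mathcal I_r$ has index less than $\binom n{r+1}$. So $G$ contains all even permutations of some $n-r$ bidders. The prior of Theorem \ref{thm:lower} does not depend on $G$. Moreover, $k\ge C_0$ and $\min\{\sqrt n,n/r\}\ge C_0$. Inequality \eqref{eq:gap} therefore gives $\Price(\mathcal I_r)\ge\Psi(x_r)/14000$.

\paragraph{Upper bound.}
The price is always at most $m$. If $r\le\sqrt n$, then $x_r=n^2$, and Proposition \ref{prop:fees}(a) gives the bound with no marks.

If $r>\sqrt n$, apply Theorem \ref{thm:mark} with $q=\lceil n/r\rceil\le2n/r$. At most $r\le n/2$ bidders are marked, so their stabilizer has index at most $\binom nr$. The loss is at most
\[
18\,\frac nr\sqrt{nm\log(nm)}+2=O\big(\sqrt{x_r\,m\log m}\big),
\]
because $x_r=n^3/r^2$ and $n\le m$. The last inequality of the theorem follows from $\Psi(x_r)\ge\min\{m,\sqrt{x_rm}\}$. \qed

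\begin{thebibliography}{99}
\bibitem{arm} M.~Armstrong. Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 1999.
\bibitem{bb} Y.~Bakos and E.~Brynjolfsson. Bundling information goods: pricing, profits, and efficiency. \emph{Management Science}, 1999.
\bibitem{cdw} Y.~Cai, N.~Devanur, and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem{ch} Y.~Cai and Z.~Huang. Simple and nearly optimal multi-item auctions. \emph{SODA}, 2013.
\bibitem{dw} C.~Daskalakis and S.~M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. \emph{EC}, 2012.
\bibitem{dp} R.~Deb and M.~Pai. Discrimination via symmetric auctions. \emph{American Economic Journal: Microeconomics}, 2017.
\bibitem{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{dm} J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.
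\bibitem{duan} Z.~Duan, J.~Tang, Y.~Yin, Z.~Feng, X.~Yan, M.~Zaheer, and X.~Deng. A context-integrated transformer-based neural network for auction design. \emph{ICML}, 2022.
\bibitem{dutting} P.~D\"utting, Z.~Feng, H.~Narasimhan, D.~Parkes, and S.~S. Ravindranath. Optimal auctions through deep learning. \emph{ICML}, 2019.
\bibitem{hr} J.~Hartline and T.~Roughgarden. Simple versus optimal mechanisms. \emph{EC}, 2009.
\bibitem{hs} A.~Holroyd and T.~Soo. Insertion and deletion tolerance of point processes. \emph{Electronic Journal of Probability}, 2013.
\bibitem{ivanov} D.~Ivanov, I.~Safiulin, I.~Filippov, and K.~Balabaeva. Optimal-er auctions through attention. \emph{NeurIPS}, 2022.
\bibitem{jjlz} Y.~Jin, S.~Jiang, P.~Lu, and H.~Zhang. Tight revenue gaps among multi-unit mechanisms. arXiv:2102.07454, 2021.
\bibitem{jl} Y.~Jin and Y.~Li. Anonymous pricing in large markets. arXiv:2601.16488, 2026.
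\bibitem{ps} Y.~Peres and A.~Sly. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490, 2014.
\bibitem{qin} T.~Qin, F.~He, D.~Shi, W.~Huang, and D.~Tao. Benefits of permutation-equivariance in auction mechanisms. \emph{NeurIPS}, 2022.
\bibitem{rahme} J.~Rahme, S.~Jelassi, J.~Bruna, and S.~M. Weinberg. A permutation-equivariant neural network architecture for auction design. \emph{AAAI}, 2021.
\bibitem{sw} D.~Slepian and J.~Wolf. Noiseless coding of correlated information sources. \emph{IEEE Transactions on Information Theory}, 1973.
\bibitem{tw} C.~Tzamos and C.~A. Wilkens. The value of knowing your enemy. arXiv:1411.1379, 2014.
\bibitem{yao} A.~C.-C. Yao. An $n$-to-$1$ bidder reduction for multi-item auctions and its applications. \emph{SODA}, 2015.
\end{thebibliography}

\end{document}
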